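\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{ex}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Lower bounds for the smallest singular value from determinants with matrix shifts, and their limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xu improved the Yu--Gu lower bound for the smallest singular value of an $n\times n$ matrix $A$ by evaluating a shifted determinant of $A^HA$. We show how far one can go without forming $A^HA$, using $\|A\|_F$, $\det A$ and $k$ exact determinants $\det(A-C_j)$, where the matrices $C_j$ are chosen adaptively and deterministically. Let $\kappa\geqslant2$ and $n+k\leqslant n^2/100$. On complex matrices of condition number at most $\kappa$, the best universally valid bound is too small by a worst-case ratio $\kappa^{\Theta(n^2/(n+k))}$, up to a factor $6n$. On real matrices, $2n$ real shifts give a ratio bounded in terms of $n$ alone, and $n-3$ do not. If the norm is known only to one per cent, the number of shifts needed for such a bounded ratio is $2n-O(\log n)$ in the real case and $n^2-O(n)$ in the complex case.
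\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\F$ be $\R$ or $\C$, let $n\geqslant2$, and write $M_n(\F)$ for the $n\times n$ matrices over $\F$. A nonsingular $A\in M_n(\F)$ has singular values $\sigma_1\geqslant\cdots\geqslant\sigma_n>0$, spectral norm $\|A\|_2=\sigma_1$ and condition number $\sigma_1/\sigma_n$. Its Frobenius norm and determinant satisfy
\[
\|A\|_F^2=\sigma_1^2+\cdots+\sigma_n^2,\qquad |\det A|=\sigma_1\cdots\sigma_n .
\]
From these two numbers, Yu and Gu \cite{yugu} derived the bound
\[
\sigma_n\geqslant l=|\det A|\left(\frac{n-1}{\|A\|_F^2}\right)^{(n-1)/2}.
\]
Zou \cite{zou} obtained a larger bound $l_0$ by putting $\|A\|_F^2-l^2$ in the denominator. Lin and Xie \cite{linxie} raised it to the least positive root $a$ of
\[
x^2(\|A\|_F^2-x^2)^{n-1}=(n-1)^{n-1}|\det A|^2 .
\]
Xu \cite{xu} brought in a second determinant. With
\[
\psi(x)=\left(l_0^2+\det(A^HA-l_0^2I)\left(\frac{n-1}{\|A\|_F^2-x^2-(n-1)l_0^2}\right)^{n-1}\right)^{1/2},
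\]
the two bounds of \cite{xu} are $l_1=\psi(l_0)$ and the least positive fixed point $b$ of $\psi$.

We call $\sigma_n/L$ the \emph{loss} of a lower bound $L$. For fixed $n$ and condition number $\kappa$, all five bounds above have a worst-case loss of order $\kappa^{n-2}$. However, one step of the classical secant method turns Xu's determinant into a bound whose loss is at most $\sqrt n$ (Lemma \ref{lem:known}). This determinant therefore carries a great deal of information. It is also the only one in these formulas that requires forming $A^HA$. We ask how much can be gained from shifted determinants of $A$ itself, when the shifts may be arbitrary matrices.

A \emph{$k$-shift bound} over $\F$ is a deterministic rule of the following kind. It receives $\|A\|_F$ and $\det A$. For $j=1,\dots,k$, it uses what it has received so far to choose $C_j\in M_n(\F)$, and it receives $\det(A-C_j)$. It then returns a number $L(A)\geqslant0$, which must satisfy $L(A)\leqslant\sigma_n(A)$ for \emph{every} nonsingular $A\in M_n(\F)$. All numbers are exact, and the rule need not be continuous or efficient. For $1\leqslant\kappa\leqslant\infty$, the best possible loss is
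\[
\rho_\F(n,k,\kappa)=\inf_L\ \sup\left\{\frac{\sigma_n(A)}{L(A)}:\ A\in M_n(\F)\text{ nonsingular},\ \frac{\sigma_1(A)}{\sigma_n(A)}\leqslant\kappa\right\}.
\]

Related work mostly concerns the characteristic polynomial of a Hermitian matrix. Xu \cite{xu2} iterated the shift of $A^HA$ and obtained a sequence converging to $\sigma_n$. Louis and Vempala \cite{lv} approximated an extreme root of a real-rooted polynomial with roots in $[-1,1]$ to accuracy $\varepsilon$ from $O(\log n\log(1/\varepsilon))$ values. The limits of bounds based on a few coefficients or traces were studied by Anari et al.\ \cite{aoss} and Yamamoto \cite{yam}. The closest negative result that we know for non-Hermitian matrices is due to Demmel, Diament and Malajovich \cite{ddm}. Under technical assumptions, they showed that guaranteed condition estimation costs at least as much as testing whether a matrix product vanishes. Our results are unconditional, but they count evaluations and not arithmetic operations. They do not apply to randomized estimates that are allowed to fail, such as Dixon's \cite{dixon}.

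For complex matrices we prove, with an absolute constant $c$, that
\begin{equation}\label{eq:main}
\kappa^{\frac{n^2}{200(n+k)}}\leqslant\rho_\C(n,k,\kappa)\leqslant 6n\,\kappa^{\frac{cn^2}{n+k}}
\qquad\left(\kappa\geqslant2,\ n+k\leqslant\frac{n^2}{100}\right)
\end{equation}
(Theorems \ref{thm:lower} and \ref{thm:complex}). The left inequality holds even if the determinants are replaced by arbitrary holomorphic functions of $A$. In particular, it takes quadratically many determinants $\det(A-C_j)$ to replace Xu's single determinant.

Real matrices behave differently. With $k\leqslant n-3$ shifts the loss is still of order at least $\kappa^{n-2-k}$ (Theorem \ref{thm:few}). But $2n$ explicit shifts give loss at most $2^n\sqrt n$ for every condition number, and $O(n^{1+\delta})$ shifts give a loss polynomial in $n$, for each fixed $\delta>0$ (Theorem \ref{thm:real}). When the norm is supplied only to one per cent, the number of shifts needed for a bounded loss is asymptotic to $2n$ over $\R$ and to $n^2$ over $\C$ (Theorem \ref{thm:threshold}).

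\section{Main results}

We begin with the elementary facts about the known bounds that were used above.

\begin{lem}\label{lem:known}
Let $A\in M_n(\C)$ be nonsingular, with condition number at most $\kappa$. Then $\sigma_n/l\leqslant\sqrt e\,\kappa^{n-2}$, each of $l_0,a,l_1,b$ is at most $\sqrt{2e}\,l$, and
\begin{equation}\label{eq:secant}
\frac{\sigma_n^2}{n}\leqslant\frac{l_0^2\,|\det A|^2}{|\det A|^2-\det(A^HA-l_0^2I)}\leqslant\sigma_n^2 .
\end{equation}
\end{lem}

\begin{proof}
The first claim follows from $\|A\|_F^2\leqslant n\sigma_1^2$ and $|\det A|\geqslant\sigma_1\sigma_n^{n-1}$. Let $\lambda$ be the mean of $\sigma_1^2,\dots,\sigma_{n-1}^2$ and put
\[
g(t)=\prod_{i<n}\frac{\sigma_i^2-t}{\lambda-t},\qquad 0\leqslant t<\sigma_n^2 .
\]
The arithmetic--harmonic mean inequality gives $(\log g)'\leqslant0$. Since $\lambda\geqslant\|A\|_F^2/n$, we have $\sigma_n^2g(0)\leqslant el^2$. As $l,a\leqslant\sigma_n$, the definitions of $l_0$ and $a$ give $l_0^2,a^2\leqslant\sigma_n^2g(0)$. By \cite{xu} we have $l_0<\sigma_n$ and $b\leqslant\sigma_n$, so $l_1^2$ and $b^2$ are at most
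\[
\psi(\sigma_n)^2=l_0^2+(\sigma_n^2-l_0^2)g(l_0^2)\leqslant2el^2 .
\]
Finally, $1-\prod_i(1-l_0^2/\sigma_i^2)$ lies between $l_0^2/\sigma_n^2$ and $nl_0^2/\sigma_n^2$, which is \eqref{eq:secant}.
\end{proof}

The matrix $\diag(\kappa,1,\dots,1)$ shows that the order $\kappa^{n-2}$ is attained by all five bounds.

To limit what any rule can do, we construct two matrices that it cannot tell apart. Both are found in a set of the form
\[
V=\{B\in M_n(\F):\ \det B=1,\ f_j(B)=f_j(I)\ \text{for }j=1,\dots,k\}.
\]
If $\F=\C$, the $f_j$ may be any holomorphic functions on the set of nonsingular matrices. If $\F=\R$, they are real polynomials such that $f_j(B+uv^T)-f_j(B)$ is bilinear in $u,v$ for each $B$. The functions $\det(B-C)$ qualify in both cases. We call a pair $(s,m)$ of positive integers \emph{admissible} if $s+m\leqslant n$ and
\[
sm>k\quad\text{when }\F=\C,\qquad\qquad m>k\quad\text{when }\F=\R .
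\]

\begin{lem}\label{lem:move}
Let $(s,m)$ be admissible, and let $B=U\Sigma W^H$ be a singular value decomposition over $\F$ of a matrix $B\in V$. Let $S,E\subset\{1,\dots,n\}$ be disjoint, with $|S|=s$ and $|E|=m$. Then there are arbitrarily small nonzero $Z\in M_n(\F)$, vanishing outside $S\times E$, such that
\[
B'=U(\Sigma+Z)W^H\in V,\qquad \|B'\|_F^2=\|B\|_F^2+\|Z\|_F^2 .
\]
\end{lem}

\begin{proof}
Since $S$ and $E$ are disjoint, $Z$ has zero diagonal, and a simultaneous permutation of rows and columns makes $\Sigma+Z$ triangular. This gives the norm identity and $\det B'=1$. It remains to solve the $k$ equations $f_j(B')=f_j(B)$.

If $\F=\R$, confine $Z$ to one row. The equations are then homogeneous and linear in $m>k$ unknowns. If $\F=\C$, they are holomorphic equations in $sm$ unknowns and hold at $Z=0$. Their solution set has dimension at least $sm-k>0$ at the origin \cite{chirka}, so the origin is not an isolated solution.
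\end{proof}

\begin{lem}\label{lem:bad}
Let $(s,m)$ be admissible and let $p=n-s-m+1$. For every $F\geqslant\sqrt n$ there is $B\in V$ with
\[
\|B\|_F=F,\qquad \sigma_n(B)\leqslant\left(\frac{\sqrt n}{F}\right)^{p/s}.
\]
\end{lem}

\begin{proof}
Put
\[
P(B)=\prod_{i>n-s}\sigma_i(B)^2,\qquad \Phi(B)=\|B\|_F^{2p}\,P(B).
\]
The set $\{B\in V:\|B\|_F\leqslant F\}$ is compact and contains $I$. Let $B$ minimize $\Phi$ on it, and suppose that $\|B\|_F<F$.

Apply Lemma \ref{lem:move} with $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$ and
\[
E=\{p,\dots,n-s\},\qquad S=\{n-s+1,\dots,n\}.
\]
Write $z=\|Z\|_F^2$, let $Z_0$ be the $S\times E$ block of $Z$, and let $\Sigma_S,\Sigma_E$ be the corresponding diagonal blocks of $\Sigma$. Since $Z\Sigma^{-1}Z=0$, we have
\[
(\Sigma+Z)^{-1}=\Sigma^{-1}-\Sigma^{-1}Z\Sigma^{-1}.
\]
The rows of this inverse that are indexed by $S$ form an $s\times n$ matrix $Y$ with
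\[
YY^H=\Sigma_S^{-1}\left(I+Z_0\Sigma_E^{-2}Z_0^H\right)\Sigma_S^{-1}.
\]
The $i$th largest singular value of a submatrix is at most that of the whole matrix. Hence
\[
\frac1{P(B')}\geqslant\det(YY^H)\geqslant\frac{1+\tr(Z_0\Sigma_E^{-2}Z_0^H)}{P(B)}\geqslant\frac{1+z/\sigma_p^2}{P(B)},
\]
and so
\[
\frac{\Phi(B')}{\Phi(B)}\leqslant\frac{\left(1+z/\|B\|_F^2\right)^p}{1+z/\sigma_p^2}.
\]
As $p<n$, we have the strict inequality $p\sigma_p^2<\|B\|_F^2$. Thus for small $z>0$ the right side is less than $1$, while $\|B'\|_F\leqslant F$. This contradicts the choice of $B$.

Therefore $\|B\|_F=F$, and $F^{2p}\sigma_n(B)^{2s}\leqslant\Phi(B)\leqslant\Phi(I)=n^p$.
\end{proof}

The second matrix comes from counting active constraints at an extremal point, as in Pataki's rank bound for semidefinite programs \cite{pataki}. For $1<\kappa<\infty$, put
\[
\gamma=\gamma(\kappa)=1+\frac{\kappa-1-\log\kappa}{4}>1,
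\]
where $\log$ is the natural logarithm.

\begin{lem}\label{lem:good}
Suppose that some admissible pair satisfies $s+m-1\leqslant n/4$. Then there is $A\in V$ with $\|A\|_F^2=n\gamma$ whose singular values all lie in $J=[\kappa^{-1/2},\kappa^{1/2}]$.
\end{lem}

\begin{proof}
The matrices in $V$ with singular values in $J$ and squared Frobenius norm at most $n\gamma$ form a compact set containing $I$. Let $A$ have the largest Frobenius norm in this set, and suppose that $\|A\|_F^2<n\gamma$.

If $s+m$ singular values of $A$ lie in the interior of $J$, choose $S$ and $E$ among their indices and apply Lemma \ref{lem:move}. Only the diagonal block indexed by $S\cup E$ changes. For small $Z$ its singular values stay in $J$ and the norm increases, which is impossible.

Hence at most $n/4$ singular values lie in the interior of $J$. The product of all singular values is $1$, so at most $n/2$ of them equal $\kappa^{-1/2}$. At least $n/4$ of them therefore equal $\kappa^{1/2}$. Since $x-1-\log x\geqslant0$ for $x>0$,
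\[
\|A\|_F^2=n+\sum_{i=1}^n\left(\sigma_i^2-1-\log\sigma_i^2\right)\geqslant n+\frac n4(\kappa-1-\log\kappa)=n\gamma,
\]
a contradiction.
\end{proof}

\begin{thm}\label{thm:lower}
Let $n\geqslant20$ and $1<\kappa<\infty$. If $k\leqslant n^2/100$, then
\begin{equation}\label{eq:lowerC}
\rho_\C(n,k,\kappa)\geqslant\kappa^{-1/2}\,\gamma^{\,n^2/(5n+10k)} .
\end{equation}
This remains true if at each of its $k$ steps the rule may evaluate any holomorphic function on the nonsingular matrices. If $k+1\leqslant n/4$, then for both fields
\begin{equation}\label{eq:lowerF}
\rho_\F(n,k,\kappa)\geqslant\kappa^{-1/2}\,\gamma^{(n-k-1)/2}.
\end{equation}
\end{thm}

\begin{proof}
Fix a rule, and extend it arbitrarily so that it is defined for all sequences of answers. Give it the norm $F=\sqrt{n\gamma}$ and the determinant $1$, and answer each of its $k$ questions with the value at the identity matrix. The functions $f_1,\dots,f_k$ that it chooses define a set $V$. By induction on the steps, every matrix in $V$ of Frobenius norm $F$ leads to these same questions and answers. So $L$ takes a single value on all such matrices.

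Lemmas \ref{lem:good} and \ref{lem:bad} supply two such matrices $A$ and $B$, provided that suitable admissible pairs exist. The condition number of $A$ is at most $\kappa$, and $L(A)=L(B)\leqslant\sigma_n(B)$. Hence
\[
\frac{\sigma_n(A)}{L(A)}\geqslant\kappa^{-1/2}\gamma^{\,p/(2s)},
\]
where $p$ and $s$ are those of Lemma \ref{lem:bad}.

For \eqref{eq:lowerF}, take $(s,m)=(1,k+1)$ in both lemmas. For \eqref{eq:lowerC}, take $s=m=\lfloor\sqrt k\rfloor+1$ in Lemma \ref{lem:good}, so that $sm>k$ and $s+m-1\leqslant n/5+1\leqslant n/4$. In Lemma \ref{lem:bad}, take $m=\lceil n/2\rceil$ and $s=\lfloor k/m\rfloor+1$. Then $sm>k$ and
\[
s\leqslant1+\frac{2k}{n},\qquad p\geqslant n-\frac{n+1}2-\frac n{50}\geqslant\frac{2n}5 .
\]
This gives $p/(2s)\geqslant n^2/(5n+10k)$.
\end{proof}

The holomorphic version covers minors and coefficients of the characteristic polynomial. It also covers a product or a linear solve with $A$ or $A^H$, since for a chosen vector $v$ each of $Av$, $A^{-1}v$, $v^HA$ and $v^HA^{-1}$ consists of $n$ holomorphic functions. So, for $n\geqslant20$, a deterministic bound valid for all nonsingular complex matrices that uses $\|A\|_F$, $\det A$ and $h\leqslant n/100$ such operations has worst-case loss at least $\kappa^{-1/2}\gamma^{\,n/(5+10h)}$.

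The next theorem shows that $k$ shifts lower the exponent $n-2$ of Lemma \ref{lem:known} by at most $k$.

\begin{thm}\label{thm:few}
Let $0\leqslant k\leqslant n-3$ and $4\leqslant\kappa<\infty$. Then for both fields
\[
\rho_\F(n,k,\kappa)\geqslant\frac12\left(\frac{\kappa}{4\sqrt n}\right)^{n-2-k}.
\]
\end{thm}

\begin{proof}
Let $R=\kappa/4$, $A_0=\diag(R,I_{n-1})$ and $F^2=2R^2+n-1$. Give the rule the norm $F$ and the determinant $R$, and answer its questions with the values at $A_0$. Let $C_1,\dots,C_k$ be the shifts that it chooses.

Consider $A=A_0(I+e_1v^T)$ with $v_1=0$. The conditions $\det(A-C_j)=\det(A_0-C_j)$ are $k$ homogeneous linear equations in $n-1$ unknowns, so some unit vector $v$ satisfies them. Then $\det A=R$ and $\|A\|_F=F$. The matrix $I+e_1v^T$ and its inverse $I-e_1v^T$ have spectral norm at most $2$. Hence $\sigma_1(A)\leqslant2R$ and $\sigma_n(A)\geqslant1/2$, and the condition number of $A$ is at most $\kappa$.

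Now apply Lemma \ref{lem:bad} in dimension $n-1$, with $f_j(B)=\det(\diag(R,B)-C_j)$, the pair $(1,k+1)$ and the norm $(R^2+n-1)^{1/2}$. We obtain a matrix $\diag(R,B)$ with the same data as $A$. Its smallest singular value, and therefore $L(A)$, is at most $(\sqrt n/R)^{n-2-k}$.
\end{proof}

We turn to the construction of bounds. As in \cite{xu}, a known lower bound for $\sigma_n$ tells us how small the shifts must be.

\begin{lem}\label{lem:diff}
Fix $G_1,\dots,G_N\in M_n(\F)$ and real numbers $w_1,\dots,w_N$. For $X=A^{-1}$ put
\[
y_j=\tr(XG_j),\qquad y=\sum_{j=1}^Nw_j\tr\big((XG_j)^2\big).
\]
Let $T=T(y_1,\dots,y_N,y)$ be a continuous real function on $\F^{N+1}$, and suppose that $T\geqslant1/\sigma_n$ for every nonsingular $A\in M_n(\F)$. Then for each $\varepsilon>0$ there is an $(N+1)$-shift bound whose loss at $A$ is at most $\sigma_nT+\varepsilon$. If $T$ does not depend on $y$, then $N$ shifts suffice. In place of $\|A\|_F$, the rule needs only a number $F\geqslant\|A\|_F$.
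\end{lem}

\begin{proof}
The Yu--Gu bound, with $F$ in place of $\|A\|_F$, gives a known number $\Lambda\geqslant\|X\|_2$. For $t>0$ with $2nt\Lambda\|G\|_2\leqslant1$, the principal logarithm satisfies
\[
\varphi(t,G):=-\log\frac{\det(A-tG)}{\det A}=\sum_{h\geqslant1}\frac{t^h}{h}\tr\big((XG)^h\big),
\]
and $|\tr((XG)^h)|\leqslant n(\Lambda\|G\|_2)^h$. Put $G_0=\sum_jw_jG_j$. As $t\to0$,
\[
y_j=\frac{\varphi(t,G_j)}t+O(t),\qquad
y=\frac2{t^2}\Bigg(\sum_{j=1}^Nw_j\varphi(t,G_j)-\frac{\varphi(t^2,G_0)}t\Bigg)+O(t),
\]
with constants that depend only on $n$, $\Lambda$, the $G_j$ and the $w_j$.

The arguments of $T$ lie in a known bounded set. By uniform continuity, the rule can therefore choose $t$ so that the shifts $tG_1,\dots,tG_N,t^2G_0$ yield a number $\widetilde T$ with $|\widetilde T-T|\leqslant\varepsilon/(2F)$. It returns $L=(\widetilde T+\varepsilon/(2F))^{-1}$. Then $1/\sigma_n\leqslant1/L\leqslant T+\varepsilon/F$, and $\sigma_n\leqslant F$. The last shift is used only for $y$.
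\end{proof}

We use the restricted isometry theorem of Cand\`es and Plan \cite[Theorem 2.3]{cp} in the following form. There is an absolute integer $D\geqslant1$ such that, for $1\leqslant r\leqslant n$, there are real matrices $G_1,\dots,G_{Dnr}$ for which the map $\mathcal G(Y)=(\tr(YG_j))_j$ satisfies
\begin{equation}\label{eq:rip}
\|Y\|_F\leqslant|\mathcal G(Y)|\leqslant2\|Y\|_F
\end{equation}
for all $Y\in M_n(\R)$ of rank at most $2r$. Here $|\cdot|$ is the Euclidean norm.

\begin{thm}\label{thm:complex}
Let $A\in M_n(\C)$ be nonsingular, let $1\leqslant r\leqslant n-2$, and put
\[
\mu=\left(|\det A|\left(\frac{n-r-1}{\|A\|_F^2}\right)^{\frac{n-r-1}2}\right)^{\frac1{r+1}},\qquad
l_2=\left(|\mathcal G(A^{-1})|+\frac{2n}{\mu}\right)^{-1}.
\]
Then $\sigma_n\geqslant l_2$. Moreover,
\begin{equation}\label{eq:upperC}
\rho_\C(n,Dnr,\kappa)\leqslant6n\,\kappa^{\frac n{r+1}-1},
\end{equation}
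and \eqref{eq:main} holds with $c=D+1$.
\end{thm}

\begin{proof}
The real and imaginary parts of a complex matrix of rank at most $r$ have rank at most $2r$. Since the $G_j$ are real, \eqref{eq:rip} also holds for such complex matrices. Splitting any $Y\in M_n(\C)$ into rank-one terms by its singular value decomposition, we get $|\mathcal G(Y)|\leqslant2n\|Y\|_2$.

Let $X=A^{-1}$, and let $X_r$ be its singular value decomposition truncated to rank $r$. Then
\[
\frac1{\sigma_n}=\|X_r\|_2\leqslant|\mathcal G(X_r)|\leqslant|\mathcal G(X)|+2n\|X-X_r\|_2=|\mathcal G(X)|+\frac{2n}{\sigma_{n-r}} .
\]
The arithmetic--geometric mean inequality for $\sigma_1^2,\dots,\sigma_{n-r-1}^2$ gives
\[
\sigma_{n-r}^{r+1}\geqslant\sigma_{n-r}\cdots\sigma_n\geqslant\mu^{r+1}.
\]
Hence $\sigma_n\geqslant l_2$.

If the condition number is at most $\kappa$, then $|\det A|\geqslant\sigma_n^n$ and $\|A\|_F^2\leqslant n\kappa^2\sigma_n^2$. Together with $(n/(n-r-1))^{n-r-1}\leqslant e^{r+1}$, this gives $\sigma_n/\mu\leqslant\sqrt e\,\kappa^{n/(r+1)-1}$. Therefore
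\[
\frac{\sigma_n}{l_2}\leqslant2n+2n\sqrt e\,\kappa^{\frac n{r+1}-1}\leqslant6n\,\kappa^{\frac n{r+1}-1}.
\]
The number $\mu$ is known before any shift is chosen. So the construction in Lemma \ref{lem:diff} applies to $T=1/l_2$, with $\mu$ as a known constant, and proves \eqref{eq:upperC}. By Lemma \ref{lem:known}, \eqref{eq:upperC} also holds for $r=0$.

Now let $\kappa\geqslant2$ and $n+k\leqslant n^2/100$. Take $r=\lfloor k/(Dn)\rfloor\leqslant n-2$. Then $n+k\leqslant(D+1)n(r+1)$, and the right inequality of \eqref{eq:main} follows. For the left one, note that $\gamma\geqslant\kappa^{1/10}$. Indeed, $\gamma(2)>1.076>2^{1/10}$, and for $\kappa\geqslant2$ the derivative of $\gamma$ is at least $1/8$, while that of $\kappa^{1/10}$ is less than $1/10$. Thus \eqref{eq:lowerC} gives
\[
\frac{\log\rho_\C(n,k,\kappa)}{\log\kappa}\geqslant\frac{n^2}{100(n+k)}-\frac12\geqslant\frac{n^2}{200(n+k)} .\qedhere
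\]
\end{proof}

For real matrices, the second-order terms of the determinants can be combined into a positive definite form. Let $\nu=n-1$, and index rows and columns by $0,\dots,\nu$. For $0\leqslant d\leqslant2\nu$, define $H_d\in M_n(\R)$ by
\[
(H_d)_{ij}=\begin{cases}\sqrt{\dbinom di\dbinom{2\nu-d}{\nu-i}},&i+j=d,\\[2mm]0,&i+j\ne d,\end{cases}
\]
and put
\[
\omega_n=\left((2n-1)\binom{2n-2}{n-1}\right)^{1/2}<2^n\sqrt n .
\]
For matrices of rank one, the left inequality below is Bombieri's inequality for binary forms \cite{bbem}, which Zeilberger \cite{zeil} derived from the Vandermonde identity. We use the same identity for arbitrary rank. The use of the $2n-1$ antidiagonals was suggested by Johnston's construction of subspaces with non-positive partial transpose \cite{johnston}.

\begin{lem}\label{lem:form}
For every $X\in M_n(\R)$,
\[
\|X\|_F^2\leqslant\sum_{d=0}^{2n-2}\tr\big((XH_d)^2\big)\leqslant\omega_n^2\,\|X\|_2^2 .
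\]
\end{lem}

\begin{proof}
The Vandermonde identity gives $\|H_d\|_F^2=\binom{2\nu}\nu$. Since
\[
\tr\big((XH_d)^2\big)\leqslant\|XH_d\|_F^2\leqslant\|X\|_2^2\,\|H_d\|_F^2,
\]
the right inequality follows.

The middle expression equals $\sum Q_{ij,i'j'}\,x_{ij}x_{i'j'}$, where the symmetric matrix $Q$ has entries
\begin{equation}\label{eq:Q}
Q_{ij,i'j'}=\sum_d(H_d)_{ji'}(H_d)_{j'i}.
\end{equation}
Put $K(i,j,i',j')=(i+j')!/\sqrt{i!\,j!\,i'!\,j'!}$ if $i+j'=j+i'$, and $K=0$ otherwise. The definition of $H_d$ gives
\[
Q_{ij,i'j'}=K(i,j,i',j')\,K(\nu-i,\nu-j,\nu-i',\nu-j').
\]
For $0\leqslant\alpha,\beta\leqslant\nu$, put $c^{\alpha\beta}_{ij}=\sqrt{\binom i\alpha\binom j\beta}$ if $i-\alpha=j-\beta\geqslant0$, and $c^{\alpha\beta}_{ij}=0$ otherwise. We claim that
\[
K(i,j,i',j')=\sum_{\alpha,\beta}c^{\alpha\beta}_{ij}\,c^{\alpha\beta}_{i'j'} .
\]
Both sides vanish unless $i-j=i'-j'$. In that case only $\alpha=\beta+i-j$ contributes, and the right side is
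\[
\sqrt{\frac{j!\,i'!}{i!\,j'!}}\ \sum_\beta\binom i{j-\beta}\binom{j'}\beta
=\sqrt{\frac{j!\,i'!}{i!\,j'!}}\binom{i+j'}j=K(i,j,i',j').
\]
Applying the claim to both factors of $Q$, we obtain
\[
\sum_d\tr\big((XH_d)^2\big)=\sum_{\alpha,\beta,\alpha',\beta'}\Bigg(\sum_{i,j}c^{\alpha\beta}_{ij}\,c^{\alpha'\beta'}_{\nu-i,\nu-j}\,x_{ij}\Bigg)^2 .
\]
When $\alpha'=\nu-\alpha$ and $\beta'=\nu-\beta$, only $(i,j)=(\alpha,\beta)$ contributes to the inner sum, which equals $x_{\alpha\beta}$. These terms add up to $\|X\|_F^2$. The other terms are nonnegative because $X$ is real.
\end{proof}

\begin{thm}\label{thm:real}
Let $A\in M_n(\R)$ be nonsingular. Then
\[
\sigma_n\geqslant l_3:=\Bigg(\sum_{d=0}^{2n-2}\tr\big((A^{-1}H_d)^2\big)\Bigg)^{-1/2}\geqslant\frac{\sigma_n}{\omega_n}.
\]
Moreover:
\begin{enumerate}
\item[(i)] $\rho_\R(n,2n,\infty)\leqslant\omega_n$.
\item[(ii)] If $m\geqslant2$ and $t\geqslant1$ are integers with $m^t\geqslant n$, then
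\[
\rho_\R\big(n,(2m-1)^t+1,\infty\big)\leqslant\omega_m^t .
\]
In particular, for each fixed $\delta>0$, $O(n^{1+\delta})$ shifts give loss $n^{O(1)}$.
\item[(iii)] $\rho_\R(n,k,\infty)\leqslant\sqrt n$ for some $k=O(n^{1.62})$.
\end{enumerate}
\end{thm}

\begin{proof}
The inequalities for $l_3$ follow from Lemma \ref{lem:form} with $X=A^{-1}$. Part (i) follows from Lemma \ref{lem:diff}, applied to the $2n-1$ matrices $H_d$ with weights $1$ and $T=|y|^{1/2}$.

For (ii), take the matrices $H_d$ of order $m$ and form the $(2m-1)^t$ products $G=H_{d_1}\otimes\cdots\otimes H_{d_t}$. By \eqref{eq:Q}, the quadratic form $\sum_G\tr((XG)^2)$ has the matrix $Q^{\otimes t}$, up to the order of the variables. By Lemma \ref{lem:form}, all eigenvalues of $Q$, and hence of $Q^{\otimes t}$, are at least $1$. Also $\sum_G\|G\|_F^2=\omega_m^{2t}$. Thus
\[
\|X\|_F^2\leqslant\sum_G\tr\big((XG)^2\big)\leqslant\omega_m^{2t}\,\|X\|_2^2 .
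\]
Padding $X$ with zeros shows that the same holds for $X\in M_n(\R)$ when each $G$ is replaced by its leading $n\times n$ block. Now apply Lemma \ref{lem:diff}. For fixed $m$ and $t=\lceil\log_mn\rceil$, the number of shifts is at most $2m\,n^{1+1/\log_2m}$, and $\omega_m^t=n^{O(1)}$. It suffices to take $m\geqslant2^{1/\delta}$.

For (iii), we use a theorem of Hrube\v s \cite{hrubes}: the polynomial $(u^Tu)(v^Tv)$ in $2n$ variables is a sum of $O(n^{1.62})$ squares of bilinear forms with complex coefficients. Taking real parts, we obtain $N=O(n^{1.62})$ real matrices $G_h$ and signs $w_h=\pm1$ with
\[
(u^Tu)(v^Tv)=\sum_{h=1}^Nw_h\,(v^TG_hu)^2 .
\]
Differentiate with respect to $u_i,u_{i'},v_j,v_{j'}$, multiply by $x_{ij}x_{i'j'}$, and sum over the four indices. The result is
\[
2\|X\|_F^2=\sum_{h=1}^Nw_h\Big(\big(\tr(XG_h)\big)^2+\tr\big((XG_h)^2\big)\Big).
\]
So Lemma \ref{lem:diff} applies with $T=|(y+\sum_hw_hy_h^2)/2|^{1/2}=\|A^{-1}\|_F$, which lies between $1/\sigma_n$ and $\sqrt n/\sigma_n$.
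\end{proof}

By Theorems \ref{thm:few} and \ref{thm:real}, the least $k$ with $\rho_\R(n,k,\infty)<\infty$ lies between $n-2$ and $2n$. We do not close this gap when the norm is exact. The asymptotics can be determined, however, if the norm is slightly uncertain.

Suppose that instead of $\|A\|_F$ the rule receives an arbitrary number $F$ with
\[
\|A\|_F\leqslant F\leqslant1.01\,\|A\|_F ,
\]
and that its output must be a lower bound for $\sigma_n$ for every such pair $(A,F)$. Let $k_\F(n)$ be the least $k$ for which some rule of this kind has a loss bounded independently of $A$ and $F$.

We need two results from topology. A bilinear map $\phi$ is \emph{nonsingular} if $\phi(u,v)\neq0$ whenever $u\ne0$ and $v\ne0$. If there is a nonsingular bilinear map $\R^{d+1}\times\R^{d+1}\to\R^{N+1}$ with $N>d$, then the projective space $\R P^d$ immerses in $\R^N$ \cite{ginsburg}. If $h$ is a positive integer with $\alpha(h)$ ones in its binary expansion, then $\R P^{2(h+\alpha(h)-1)}$ does not immerse in $\R^{4h-2\alpha(h)}$ \cite{davis}.

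\begin{thm}\label{thm:threshold}
For $n\geqslant8$,
\[
n^2-2n\leqslant k_\C(n)\leqslant n^2,\qquad 2n-6\log_2n-5\leqslant k_\R(n)\leqslant2n .
\]
\end{thm}

\begin{proof}
The $n^2$ numbers $\det(A-e_ie_j^T)=(1-(A^{-1})_{ji})\det A$ determine $A$, so $k_\C(n)\leqslant n^2$. The rule of Theorem \ref{thm:real}(i) needs only an upper bound for the norm, so $k_\R(n)\leqslant2n$.

Now fix a rule with $k$ shifts and bounded loss. For $R\geqslant10\sqrt n$, run it on $A=\diag(R,I_{n-1})$ with $F=1.01R$. Let $C_1,\dots,C_k$ be its shifts, and let $V\subset M_{n-1}(\F)$ be defined by the functions $f_j(B)=\det(\diag(R,B)-C_j)$.

Suppose that the connected component of $I$ in $V$ is unbounded. Then it contains a matrix $B$ with $\|B\|_F=R/10$. The number $F$ is permitted for $\diag(R,B)$, so the rule returns the same value for this matrix as for $A$. Since $\det B=1$ and $\sigma_1(B)\geqslant R/(10\sqrt n)$, this value is at most
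\[
\sigma_{n-1}(B)\leqslant\left(10\sqrt n/R\right)^{1/(n-2)}.
\]
As $\sigma_n(A)=1$ and the loss is bounded, this is impossible for large $R$. Fix such an $R$. The component of $I$ in $V$ is then bounded.

If $\F=\C$, this component is a compact analytic subset of affine space, hence a single point \cite{chirka}. So $I$ is an isolated solution of $k+1$ equations in $(n-1)^2$ unknowns. Thus $k+1\geqslant(n-1)^2$.

If $\F=\R$, the component contains no line $I+tuv^T$ with $u,v\neq0$. The $k+1$ equations defining $V$ hold along such a line exactly when $k+1$ bilinear forms vanish at $(u,v)$. These forms therefore give a nonsingular bilinear map
\[
\R^{n-1}\times\R^{n-1}\to\R^{k+1}.
\]
In particular $k+1\geqslant n-1$. After appending a zero coordinate, we conclude that $\R P^{n-2}$ immerses in $\R^{k+1}$. Take $h=\lfloor n/2-\log_2n\rfloor\geqslant1$. Then $\alpha(h)\leqslant\log_2n$ and $2(h+\alpha(h)-1)\leqslant n-2$, so Davis's theorem gives
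\[
k+1>4h-2\alpha(h)>2n-6\log_2n-4 .\qedhere
\]
\end{proof}

The upper bounds above describe the information contained in exact determinants. Lemma \ref{lem:diff} relies on small differences, and we make no claim about its numerical stability or its operation count.

\section{Numerical examples}

The first two examples compare $l_3$ with the earlier bounds. For $n=3$, the entries of $H_0,\dots,H_4$ along their antidiagonals are
\[
(\sqrt6),\quad(\sqrt3,\sqrt3),\quad(1,2,1),\quad(\sqrt3,\sqrt3),\quad(\sqrt6).
\]

\begin{ex}
Consider the matrix
\[
A=\left[\begin{array}{ccc}101&100&100\\100&101&100\\100&100&101\end{array}\right],
\]
whose singular values are $301,1,1$.
\end{ex}
The earlier bounds are
\[
l\approx l_0\approx a\approx0.006644,\qquad l_1\approx b\approx0.009396 .
\]
Theorem \ref{thm:real} gives
\[
l_3=\frac{301}{\sqrt{1432030}}\approx0.2515 .
\]
The secant bound \eqref{eq:secant}, which uses $A^HA$, gives $\sigma_3\geqslant0.707$.

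\begin{ex}
The third example of \cite{xu} is
\[
A=\left[\begin{array}{ccc}3&2&0\\1&9&5\\0&5&7\end{array}\right].
\]
\end{ex}
The values reported there are $a=1.0367$ and $b=1.3455$, whereas
\[
l_3=\frac{100}{\sqrt{27486}}\approx0.6032 .
\]
So $l_3$ can be the weaker bound on a well-conditioned matrix. Its advantage is that its loss never exceeds $\omega_3=\sqrt{30}$ on a nonsingular real matrix of order $3$.

The last example shows an indistinguishable pair, of the kind used in Theorem \ref{thm:lower}, for the special case of scalar shifts.

\begin{ex}
Let $J_{10}$ be the nilpotent Jordan block of order $10$, and let
\[
A=\left[\begin{array}{cc}I_5&3I_5\\0&I_5\end{array}\right],\qquad B=I_{10}+\sqrt5\,J_{10}.
\]
\end{ex}
Both matrices have squared Frobenius norm $55$, and
\[
\det(A-zI)=\det(B-zI)=(1-z)^{10}
\]
for all $z$. The corner entry of $B^{-1}$ has modulus $5^{9/2}$, so
\[
\sigma_{10}(A)=\frac{\sqrt{13}-3}2\approx0.3028,\qquad\sigma_{10}(B)\leqslant5^{-9/2}<0.00072 .
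\]
For $A$, no number of scalar shifts can therefore raise the Yu--Gu value $l\approx0.00029$ above $0.00072$.

\end{document}
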